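# How Small a Set Can Get Differential Privacy for Free: Optimal Thresholds for Mergeable Cardinality Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu et al. showed that a Flajolet-Martin (FM) estimate computed with a secret hash key is $(\varepsilon,\delta)$-differentially private, without added noise, once the cardinality passes a threshold. We ask how low this threshold can be if FM is replaced by any finite mergeable sketch whose only randomness is a secret ideal hash of each element.

Let $\alpha$ be the relative root-mean-square error and $L=\ln(1/\delta)$. For small $\alpha$, $\varepsilon\le1$, $0<\delta\le\varepsilon^2/20$ and a large enough universe, the optimal threshold is
$$\Theta\!\left(\frac{1/\alpha+\min\{L,\,1/\alpha^2\}}{\varepsilon}\right)$$
if the merged sketch is published, and $\Theta(1/(\alpha\varepsilon))$ if only the estimate is. The FM estimate needs $\Omega(\sqrt L/(\alpha\varepsilon))$ elements when $1\ll L\le1/\alpha^2$. For $L\le1/\alpha$, our sketch removes the whole factor $\sqrt L$, using $O(1/\alpha^2)$ registers that can all be published. We also find the leading constants when $\alpha,\varepsilon\to0$ and $\ln(1/\varepsilon)=o(L)$. In the crossover range $L=\Theta(1/\alpha)$, we prove the exact constant only for bit-vector sketches of subexponential length.

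## 1 Introduction

When several parties count the distinct elements in the union of their sets, they usually build sketches and merge them. The resulting estimate has a random error. Hu et al. [13] observed that this error can protect individuals. Their protocol merges $m$ FM sketches [9] inside a secure computation and reveals only the estimate. If the hash key is secret and the union has at least $N_0$ elements, the estimate is differentially private.

The threshold $N_0$ is the price of this approach. Below it there is no guarantee, and padding the set with $N_0$ dummy elements adds an error of $\alpha N_0$. This raises two questions. Could another sketch have a smaller threshold at the same accuracy? And how much is gained by keeping the merged sketch hidden?

**Contributions** We answer both questions for finite mergeable sketches with a secret ideal hash. We assume that $\alpha$ is small, $\varepsilon\le1$, $0<\delta\le\varepsilon^2/20$, and that the universe has size $u\ge10/(\alpha^2\varepsilon)$.

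- **A lower bound for every sketch.** Publishing a sketch requires $\varepsilon N_0=\Omega(1/\alpha+\min\{L,1/\alpha^2\})$. The proof is structural. If a sketch is private well below cardinality $L/\varepsilon$, then it effectively ignores all but an $O(\varepsilon)$ fraction of its input.

- **A sketch that meets the bound.** Our *difference sketch* has $O(1/\alpha^2)$ registers and $\varepsilon N_0=O(1/\alpha+L)$. This is optimal for $L\le1/\alpha^2$, and the downsampling method of [7] is optimal for larger $L$. A variant that does not depend on $\varepsilon$ or $\delta$ has $\varepsilon N_0=O(1/\alpha+L\log u)$. We also prove that no better analysis of the FM estimate can remove its factor $\sqrt L$.

- **The value of hiding the sketch.** With a hidden sketch, the optimum is $\varepsilon N_0=\Theta(1/\alpha)$. Hiding therefore gains more than a constant factor exactly when $L\gg1/\alpha$.

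- **Leading constants.** Table 1 gives the constants when $\alpha,\varepsilon\to0$ and $\ln(1/\varepsilon)=o(L)$. Between its first two rows, the difference sketch attains $\varepsilon N_0\sim x$, where $x>L$ solves
$$\frac1{x^2}+\frac1{(x-L)^2}=\alpha^2.\tag{1}$$
This is optimal among OR-merged bit vectors of length $e^{o(L)}$, and within a factor $2+o(1)$ of optimal among all sketches.

| Range | FM estimate | Best published sketch | Best hidden sketch |
|---|---|---|---|
| $L\ll1/\alpha$ | $\Omega(\sqrt L/\alpha)$ | $\sqrt2/\alpha$ | $\sqrt2/\alpha$ |
| $1/\alpha\ll L\ll1/\alpha^2$ | $\Omega(\sqrt L/\alpha)$ | $L$ | $\sqrt2/\alpha$ |
| $L\gg1/\alpha^2$ | $\Omega(1/\alpha^2)$ | $1/\alpha^2$ | $\sqrt2/\alpha$ |

Table 1: The value of $\varepsilon N_0$. The last two columns are exact up to a factor $1+o(1)$.

## 2 Related Work

Desfontaines et al. [6] showed that accurate mergeable sketches are not private when the hash is known. One response is to perturb the sketch or its estimate [12, 14, 17]. The other is to keep the hash secret [4, 7, 13, 15], as we do. This second approach gives no protection against a party that holds the key [17].

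The closest results are those of Smith et al. [15] and Dickens et al. [7]. The former publish a padded FM-type sketch with additive error $O(\sqrt L/\varepsilon)$, and note that this is optimal up to a factor $O(\sqrt L)$. Corollary 1 removes that factor for $L=O(1/\alpha)$. The latter obtain pure differential privacy above $O(k/\varepsilon)$ elements for downsampled sketches of size $k$. They also show that pure privacy requires a small sampling probability. Our Lemma 6 is a counterpart of that observation for $\delta>0$, where unlikely states can no longer be examined one at a time. We know of no earlier work that determines the best threshold over all sketches.

Our construction adapts an idea of Ghazi et al. [10] from the shuffle model. They write Laplace-type noise as the difference of two nonnegative counters, and mask both counters with a common term. They also show that a single counter with nonnegative infinitely divisible noise loses a factor $\sqrt L$. In their setting, the number of users who contribute noise is public and the counters are exact. In ours, that number is the secret itself, and the counters must tolerate duplicates. The first difference causes the term $L/\varepsilon$, which we prove unavoidable.

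## 3 Preliminaries

### 3.1 Mergeable Sketches

A *sketch* consists of a finite set of states, a merge operation $\vee$ that is associative, commutative and idempotent, a distribution on states, and an estimator. The secret hash gives each element $d$ of a universe of size $u$ an independent state $X_d$ from this distribution. The sketch of a set $D$ is $\bigvee_{d\in D}X_d$, and the estimate $\widetilde N$ is a function of it. There is no other randomness, and no bound on the number of states.

The law of the sketch depends only on $n=|D|$, and we denote it by $P_n$. We write $s\le t$ if $s\vee t=t$. A *bit-vector sketch* is one whose states are bit strings merged by OR, as in FM.

### 3.2 Differential Privacy and Thresholds

We write $P\preceq_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ for every event $E$, and $P\approx_{\varepsilon,\delta}Q$ if this holds in both directions. We use the following standard facts.

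- **(F1)** Applying the same randomized map to both sides preserves $\preceq_{\varepsilon,\delta}$.
- **(F2)** If $P\preceq_{\varepsilon_1,\delta_1}Q\preceq_{\varepsilon_2,\delta_2}R$, then $P\preceq_{\varepsilon_1+\varepsilon_2,\ \delta_1+e^{\varepsilon_1}\delta_2}R$.
- **(F3)** If $P[dP/dQ>e^\varepsilon]\le\delta$, then $P\preceq_{\varepsilon,\delta}Q$.
- **(F4)** If $k$ steps of $\preceq_{\varepsilon,\delta}$ lead from $P$ to $Q$, then $P(E)\le e^{\varepsilon k}(Q(E)+\delta/\varepsilon)$.

**Definition 1.** *A sketch has* published threshold $N_0\ge1$ *if*

1. *$\mathbf E_n(\widetilde N-n)^2\le\alpha^2n^2$ for $N_0\le n\le u$, and*
2. *$P_n\approx_{\varepsilon,\delta}P_{n+1}$ for $N_0\le n<u$.*

*It has* hidden threshold $N_0$ *if the same holds with the law of $\widetilde N$ in place of $P_n$. The smallest thresholds over all sketches are $N_{\rm pub}$ and $N_{\rm hid}$.*

We refer to two settings.

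- **(A)** $\varepsilon\le1$, $0<\delta\le\varepsilon^2/20$, $u\ge10/(\alpha^2\varepsilon)$, and $\alpha$ is below a sufficiently small absolute constant.
- **(B)** A sequence of instances of (A) with $\alpha,\varepsilon\to0$ and $\ln(1/\varepsilon)=o(L)$.

Throughout, $x$ is the root of (1). It satisfies $\max\{\sqrt2/\alpha,\ L+1/\alpha\}\le x\le L+\sqrt2/\alpha$.

### 3.3 Gamma Variables

$\mathrm{Gam}(a,c)$ is the Gamma law with shape $a$ and scale $c$. It has mean $ac$ and variance $ac^2$, and it is exponential when $a=1$. Shapes add when independent variables with a common scale are summed. Bounding the exponential factor of the density by 1 gives
$$\Pr[\mathrm{Gam}(a,c)\le t]\le\frac{(t/c)^a}{\Gamma(a+1)}\le\Big(\frac{et}{ac}\Big)^a.\tag{2}$$

## 4 The Difference Sketch

### 4.1 Overview

The hash gives each element two positive weights. Two arrays of registers estimate the two total weights, using Cohen's minimum-of-exponentials method [5]. The difference of the totals is close to the cardinality. Each total is masked by a common term, which cancels in the difference.

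### 4.2 Initialization Phase

Fix a slack parameter $\eta$ with $\alpha\le\eta\le1/2$, and set
$$\ell=\ln\frac4\delta,\qquad r=\lceil\eta^2\ell\rceil,\qquad\Delta=5\eta L+\frac{11}{\eta^2},\qquad N_0=\Big\lceil\frac1\varepsilon\Big(\frac{x}{(1-\eta)^2}+\Delta\Big)\Big\rceil,\tag{3}$$
$$b_+=\frac{(1-\eta)^2N_0}{x},\qquad b_-=\frac{(1-\eta)^2N_0}{x-L},\qquad c=\frac{2e^{1+1/\eta^2}N_0}{r}.$$

Each array has $m=\lceil C/\alpha^2\rceil$ registers. Register values are rounded up to a geometric grid of ratio $1+\zeta\alpha$. The grid runs from $y_0=\zeta\alpha/u$ to its first point $y_1\ge m/(\zeta\alpha)$, and larger values become $\infty$. The constants $C$ and $\zeta$ depend only on $\eta$. For $u\ge1/\alpha$, a register thus has $O_\eta(\alpha^{-1}\log u)$ possible values.

### 4.3 Data Collection and Aggregation Phases

From the hash of an element $d$, derive independent variables
$$A^\pm\sim\mathrm{Gam}(1/N_0,b_\pm),\qquad F\sim\mathrm{Gam}(r/N_0,c),\qquad\xi_i^\pm\sim\mathrm{Gam}(1,1)\quad(1\le i\le m).$$
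The weights of $d$ are $v^+=1+A^++F$ and $v^-=A^-+F$. The registers store the rounded values of
$$Y_i^\pm=\min_{d\in D}\ \xi_i^\pm(d)/v^\pm(d).$$
Sketches merge by coordinatewise minimum. With registers written in unary, this is a bit-vector sketch.

Let $W^\pm=\sum_{d\in D}v^\pm(d)$. Given the weights, the $Y_i^\pm$ are independent exponentials with rate $W^\pm$. Hence **the sketch is a randomized function of $(W^+,W^-)$ that does not depend on $|D|$.**

Let $\widehat W^\pm=(m-1)/\sum_iY_i^\pm$, and let $\overline W^\pm$ be the same expression with rounded registers. The estimate is
$$\widetilde N=(\overline W^+-\overline W^-)/\mu,\qquad\mu=1-(b_--b_+)/N_0.$$

**Lemma 1.** *For suitable $C$ and $\zeta$, $\mathbf E_n(\widetilde N-n)^2\le\alpha^2n^2$ whenever $N_0\le n\le u$.*

*Proof.* By (1), $W^+-W^-$ has mean $\mu n$ and variance
$$(n/N_0)(b_+^2+b_-^2)\le(1-\eta)^4\alpha^2n^2.$$
Since $b_-\le\alpha N_0$, we have $\mu\ge1-\eta$. So $(W^+-W^-)/\mu$ is within $(1-\eta)\alpha n$ of $n$ in $L^2$.

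The three Gamma totals have shape at least 1 and mean $O_\eta(n)$, so $\|W^\pm\|_4=O_\eta(n)$. Given $W$, the variable $\widehat W$ has mean $W$, variance $W^2/(m-2)$ and fourth moment $O(W^4)$. Moreover,
$$0\le\widehat W-\overline W\le\zeta\alpha\widehat W+2y_0\widehat W^2+m/y_1.\tag{4}$$
Indeed, if no register overflows, rounding increases $\sum Y_i$ by at most $\zeta\alpha\sum Y_i+my_0$. If one overflows, then $\widehat W\le m/y_1$.

The remaining error is therefore $O_\eta(m^{-1/2}+\zeta\alpha)\,n$ in $L^2$. This is at most $\eta\alpha n$ for large $C$ and small $\zeta$. □

## 5 Privacy Analysis

### 5.1 Intuition

A new element changes $(W^+,W^-)$ in two ways. It increases the shapes of three Gamma variables, and it shifts the pair by $(1,0)$. We bound these effects separately.

The change of shape costs about $L/N_0$ in one direction of the privacy inequality and very little in the other. We compensate by making the law of $W^+-W^-$ asymmetric. This is the origin of (1).

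### 5.2 Changing the Shapes and Shifting the Totals

**Lemma 2.** *Let $G_n$ be a vector of $k$ independent variables $\mathrm{Gam}(a_in,c_i)$, and let $a=\sum a_i$. For $n\ge1$, $0<\eta\le1/2$ and $\ell>0$, we have $G_n\preceq_{\varepsilon_1,e^{-\ell}}G_{n+1}$ and $G_{n+1}\preceq_{\varepsilon_2,e^{-\ell}}G_n$, where*
$$\varepsilon_1=\frac{\ell+an/\eta+k/\eta^2}{(1-\eta)n},\qquad\varepsilon_2=\frac{\eta\ell+(an+k)/\eta}{n}.$$

*Proof.* Let $p$ and $q$ be the densities of $G_n$ and $G_{n+1}$, and let $h(y)=\sum_i\ln\Gamma(a_iy)$. Since
$$(\ln\Gamma)''(y)=\sum_{j\ge0}(y+j)^{-2}\le y^{-1}+y^{-2},$$
we have $h''(y)\le a/y+k/y^2$. For $t>-n$, direct integration and the error formula for linear interpolation give
$$M(t):=\ln\!\int p^{1-t}q^t=h(n+t)-(1-t)h(n)-t\,h(n+1)=\tfrac12t(t-1)h''(y)$$
for some $y$ in the convex hull of $\{n,n+1,n+t\}$.

For $\lambda=(1-\eta)n$ and $t=-\lambda$, we have $y\ge\eta n$ and $t(t-1)/2\le n^2$. Hence
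$$\ln\mathbf E_p(p/q)^\lambda=M(-\lambda)\le an/\eta+k/\eta^2.$$
For $\lambda=n/\eta$ and $t=1+\lambda$, we have $y\ge n$ and $t(t-1)/2\le\lambda^2$. Hence
$$\ln\mathbf E_q(q/p)^\lambda=M(1+\lambda)\le(an+k)/\eta^2.$$
Markov's inequality and (F3) give both claims. □

**Lemma 3.** *Let $V=(T_++G,\ T_-+G)$, where $T_\pm\sim\mathrm{Gam}(1,b_\pm)$ and $G\sim\mathrm{Gam}(r,c)$ are independent and $r\ge1$. Let $0<f\le rc$ and $\beta=(2ef/(rc))^r$. For $s=(s_1,s_2)$ with $0\le s_2\le s_1\le f$,*
$$V\preceq_{s_1(1/b_-+r/f),\ \beta}V+s\qquad\text{and}\qquad V+s\preceq_{s_1(1/b_++r/f),\ \beta}V.$$

*Proof.* By memorylessness, $\min(T_+,T_-)$ is independent of $T_+-T_-$. By (F1), it is therefore enough to treat $V_0=V-\min(T_+,T_-)\cdot(1,1)$. This vector has density
$$p(v)=\varphi(v_1-v_2)\,g(\min(v_1,v_2)),$$
where $\varphi$ and $g$ are the densities of $T_+-T_-$ and $G$.

The slope of $\ln\varphi$ lies in $[-1/b_+,\,1/b_-]$. For $t\ge f$ we have $|(\ln g)'(t)|=|(r-1)/t-1/c|\le r/f$. So whenever $\min(v_1,v_2)\ge2f$,
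$$-s_1(1/b_++r/f)\le\ln\frac{p(v)}{p(v-s)}\le s_1(1/b_-+r/f).$$
All coordinates of $V_0$ and $V_0+s$ are at least $G$, and $\Pr[G<2f]\le\beta$ by (2). Now apply (F3). □

### 5.3 Finding $N_0$

**Theorem 1.** *Let $\varepsilon\le1$, $0<\delta<1$ and $\alpha\le\eta\le1/2$. The difference sketch has $O_\eta(\alpha^{-2})$ registers and published threshold $N_0$ as in (3). In particular, $\eta=1/2$ gives $N_0=O((1/\alpha+L)/\varepsilon)$.*

*Proof.* Lemma 1 gives accuracy. For privacy, fix $n\ge N_0$ and pass from $n$ to $n+1$ in two steps.

First increase the three shapes, using Lemma 2 with $k=3$ and $a=(r+2)/N_0$. The resulting shapes are at least $1$, $1$ and $r$. So the pair of totals is the sum of a vector $V$ as in Lemma 3 and an independent remainder.

Then shift by $(1,0)$, using Lemma 3 with $f=N_0$. Here $\beta=e^{-r/\eta^2}\le e^{-\ell}$.

From $r\le\eta^2\ell+1$, $\eta\le1/2$ and $\ell=L+\ln4$, we get
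$$N_0\varepsilon_1+r\le(1+4.5\eta)\ell+9/\eta^2+1\le L+\Delta,$$
$$N_0\varepsilon_2+r\le2.5\eta\ell+6/\eta+1\le\Delta.$$
The total losses in the two directions are thus at most $1/b_-+(L+\Delta)/N_0$ and $1/b_++\Delta/N_0$. Both are at most $\varepsilon$ by (3). By (F2), the additive term is at most $(1+e)e^{-\ell}\le\delta$. Finally, (F1) transfers the guarantee from the totals to the sketch. □

We can also insert $N_0$ fixed dummy identifiers and subtract $N_0$ from the estimate. Merging is unaffected, because all parties insert the same dummies. This gives the following.

**Corollary 1.** *For $\varepsilon\le1$, $0<\delta<1$ and $\alpha\le1/2$, there is a mergeable sketch with a secret hash and $O(\alpha^{-2})$ registers that is $(\varepsilon,\delta)$-differentially private at every cardinality $n\le u$. Its root-mean-square error is at most $\alpha n+O((1+\alpha L)/\varepsilon)$.*

The weights above depend on the privacy parameters, whereas FM has no such tuning. Appendix A removes this dependence.

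**Theorem 2.** *For $\alpha\le1/2$ and $u\ge1/\alpha$, there is a sketch with $O(\alpha^{-2})$ registers, depending only on $\alpha$ and $u$, that has published threshold $O((1/\alpha+L\log u)/\varepsilon)$ simultaneously for all $\varepsilon\le1$ and $0<\delta\le1/2$.*

### 5.4 Very Small $\delta$, and Hidden Sketches

Two simpler sketches cover the remaining cases. The first is the downsampled bottom-$k$ sketch of [7], with the standard estimator (see also [1]).

**Proposition 1.** *Under (A), $N_{\rm pub}=O(1/(\alpha^2\varepsilon))$ and $N_{\rm hid}=O(1/(\alpha\varepsilon))$. Under (B), the constants can be taken to be $1+o(1)$ and $\sqrt2+o(1)$ respectively.*

*Proof.* We first allow real-valued states.

*Published sketch.* Let $p=1-e^{-\varepsilon}$, $k=\lceil\alpha^{-2}\rceil+3$ and $n\ge k/p$. Hash uniformly to $[0,1]$, and keep the $k$ smallest values below $p$. Let $\vartheta$ be the $k$th value kept, or $p$ if fewer are kept.

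A state with $j$ values has density $n(n-1)\cdots(n-j+1)(1-\vartheta)^{n-j}$. The likelihood ratio between $n+1$ and $n$ is therefore
$$\frac{1-\vartheta}{1-j/(n+1)}\in[e^{-\varepsilon},e^\varepsilon].$$
Let $U$ be the $k$th smallest of all $n$ hashes. The estimate $(k-1)/\vartheta$ equals $\max\{(k-1)/U,\ (k-1)/p\}$, so it is at least as close to $n$ as $(k-1)/U$. The latter is unbiased, with variance $n(n-k+1)/(k-2)<\alpha^2n^2$.

*Hidden sketch.* Use one array from Section 4 with all weights equal to 1. Also give each element a uniform priority and an independent Laplace mark of scale $b=(1-\eta)\alpha/\sqrt2$. Keep the lexicographically smallest (priority, mark) pair, and release $\widehat We^\Lambda$, where $\Lambda$ is its mark.

The law of $\widehat W/n$ does not depend on $n$, and $\Lambda$ is independent of $\widehat W$. So the privacy loss is at most $\ln(1+1/n)/b\le\varepsilon$ for $n\ge1/(b\varepsilon)$. The relative mean squared error is $2b^2+O(b^4+1/m)$. For fixed $\eta$ and small $\alpha$, this is less than $\alpha^2$ with $m=O_\eta(\alpha^{-2})$.

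*Finite precision.* Clip both estimates to $[0,u]$, and round the hidden estimate to a fine grid. Then discretize the stored values ever more finely. For each of the finitely many $n\le u$, the released object agrees with a fixed function of its real-valued version with probability tending to 1. The mean squared errors converge by bounded convergence. Since $\delta>0$ and the accuracy bounds are strict, some finite precision suffices. □

## 6 Lower Bounds

### 6.1 Intuition

Every private estimate has additive error of order $1/\varepsilon$, which gives $N_0=\Omega(1/(\alpha\varepsilon))$. A published sketch has a second weakness. Its state can only grow, so a downward-closed event of probability $e^{-t}$ at cardinality $N$ loses at least a factor $e^{t/N}$ at the next step. Privacy therefore forbids such events when $\varepsilon N\ll t\ll L$. We show that the only way to avoid them is to discard most elements.

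In Sections 6.2 and 6.3 we assume (A). We may also assume $N_0\le1/(\alpha^2\varepsilon)$, since otherwise the threshold bounds there hold already. All cardinalities used in the proofs are then at most $u$.

### 6.2 Bounds for Any Released Estimate

In this subsection $N_0$ is a published or hidden threshold, and $P_n$ is the law of whatever is released.

**Lemma 4.** *$N_0\ge1/(40\alpha\varepsilon)$.*

*Proof.* Let $k=\lceil1/\varepsilon\rceil$ and $E=\{\widetilde N<N_0+k/2\}$. If $\alpha(N_0+k)\le k/20$, then Markov's inequality for the squared error gives $P_{N_0}(E)\ge0.99$ and $P_{N_0+k}(E)\le0.01$. By (F4), $0.99\le e^2(0.01+0.05)$, which is false. Hence $N_0>k/(20\alpha)-k\ge1/(40\alpha\varepsilon)$. □

The next lemma is an asymmetric form of the familiar optimality of Laplace-type noise (compare [11]).

**Lemma 5.** *Assume (B). Let $N_0\le n_1=(1+o(1))N_0$ and $I=\{n_1,\dots,n_1+\lceil\alpha^{-1/4}/\varepsilon\rceil\}$. Let $\theta\in(0,1]$ be a constant. Suppose that for each fixed $t>0$, with $k=\lfloor t/\varepsilon\rfloor$,*
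$$P_n(E)\le e^{\theta t}P_{n+k}(E)+o(1)\tag{5}$$
*uniformly over events $E$ and over $n,n+k\in I$. Then $(\alpha\varepsilon N_0)^2\ge1+\theta^{-2}-o(1)$.*

*Proof.* Draw $n$ uniformly from $I$ and consider $\varepsilon(\widetilde N-n)$. Lemma 4 gives $|I|=o(N_0)$, so this variable has second moment at most $(1+o(1))(\alpha\varepsilon N_0)^2$. We may assume that $\liminf(\alpha\varepsilon N_0)^2$ is finite. Pass to a subsequence that attains it and on which the variable converges in law. The limit has a distribution function $H$, and its second moment is at most that liminf.

By (F4), we also have $P_{n+k}(E)\le e^tP_n(E)+o(1)$. Apply this inequality and (5) to Lipschitz test functions with values in $[0,1]$, and average over $n$. Since $k=o(|I|)$, the same inequalities hold between the limit law and its translate by $t$, with no error term. Thus, for all $y$ and all $t>0$,
$$H(y)\le e^{\theta t}H(y-t),\qquad1-H(y-t)\le e^t(1-H(y)).$$
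So $H$ is Lipschitz, and $H'\le\min\{\theta H,1-H\}$ almost everywhere.

Equality holds for the law of $\xi-\xi'/\theta$, where $\xi,\xi'$ are independent unit exponentials. Any two quantiles of $H$ are therefore at least as far apart as the corresponding quantiles of that law. A law with quantile function $Q$ has variance $\frac12\iint(Q(a)-Q(b))^2\,da\,db$. Hence the variance of $H$ is at least $1+\theta^{-2}$. □

By (F4), condition (5) always holds with $\theta=1$. So under (B),
$$N_{\rm pub}\ge N_{\rm hid}\ge\frac{\sqrt2-o(1)}{\alpha\varepsilon}.\tag{6}$$

### 6.3 Bounds for Published Sketches

We use the following case of Finner's inequality [8]. If $X_1,\dots,X_{N+1}$ are independent, and the event $E_i$ is determined by the variables other than $X_i$, then $\Pr[\bigcap_iE_i]\le\prod_i\Pr[E_i]^{1/N}$. Inequality (7) below is a form of the threshold inequality of Bollobás and Thomason [2].

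**Lemma 6.** *Suppose that $P_N\preceq_{\varepsilon,\delta}P_{N+1}$ and $\gamma:=(N+1)\delta e^{\varepsilon N+1}\le1/2$. Let $X$ be the state of one element. Then there is a state $s$ such that*

1. *$\Pr[X\le s]\ge e^{-\varepsilon-2/N}$, and*
2. *$N$ independent copies of $X$, each conditioned on $X\le s$, merge to exactly $s$ with probability at least $1-2\gamma$.*

*Proof.* Let $\mathcal A$ be a downward-closed set of states. If the merge of $N+1$ states lies in $\mathcal A$, then so does the merge of any $N$ of them. Finner's inequality gives
$$P_{N+1}(\mathcal A)\le P_N(\mathcal A)^{1+1/N}.\tag{7}$$
So $p=P_N(\mathcal A)$ satisfies $p\le e^\varepsilon p^{1+1/N}+\delta$. Put $p_0=e^{-\varepsilon N-1}$. If $p\le p_0$, then $p(1-e^{-1/N})\le\delta$, and hence $p\le(N+1)\delta=\gamma p_0$. Thus no downward-closed set has probability in $(\gamma p_0,p_0]$.

List the states in an order that extends $\le$, so that every prefix is downward closed. Let $s$ be the first state at which the cumulative $P_N$-probability exceeds $p_0$. The earlier states then have total probability at most $\gamma p_0$. They include every state strictly below $s$. Also, $P_N(\{s\})\ge(1-\gamma)p_0\ge p_0/2$.

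A merge is at most $s$ exactly when all its inputs are. So $\Pr[X\le s]^N\ge p_0/2\ge e^{-\varepsilon N-2}$, which is the first claim. Given that all $N$ inputs are at most $s$, their merge differs from $s$ with probability at most $\gamma p_0/(p_0/2)=2\gamma$. □

The next lemma uses the argument of Chapman and Robbins [3].

**Lemma 7.** *Let $N_0\le n_1\le u/2$ and $0\le q<1$. Suppose that for all $n\in[n_1,2n_1]$, $P_n$ is within statistical distance $\tau$ of one fixed randomized function of $B\sim\mathrm{Bin}(n,q)$. Then*
$$\alpha^2n_1\,\frac{q}{1-q}\ge1-o(1)$$
*as $\alpha,\tau\to0$, uniformly in the other parameters.*

*Proof.* Let $K=\lceil(\alpha+\tau)^{-1/4}\alpha n_1\rceil$. Lemma 4 gives $\alpha n_1\ge1/40$, so $K=o(n_1)$ and $\tau K^2=o(\alpha^2n_1^2)$.

Apply the estimator to the function of $B$, and clip the result to $[n_1,n_1+K]$. For $n$ in this interval, the mean squared error is at most
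$$R^2:=\alpha^2(n_1+K)^2+\tau K^2=(1+o(1))\alpha^2n_1^2.$$
In particular $R=o(K)$, and the mean $\mu_n$ of the clipped estimate satisfies $|\mu_n-n|\le R$.

The likelihood ratio of $\mathrm{Bin}(n,q)$ to $\mathrm{Bin}(n+1,q)$ is $\frac{n+1-B}{(n+1)(1-q)}$. Under the latter law, it has mean 1 and variance
$$\frac{q}{(n+1)(1-q)}.\tag{8}$$
By the Cauchy-Schwarz inequality, $\mu_{n+1}-\mu_n\le R\sqrt{q/(n_1(1-q))}$. Summing over the interval gives
$$K-2R\le KR\sqrt{q/(n_1(1-q))}.$$
Dividing by $K$ and squaring proves the claim. □

**Theorem 3.** *Under (A), every published threshold satisfies*
$$\varepsilon N_0\ge(1-o(1))\min\{\ln(\varepsilon/\delta),\ e^{-2\varepsilon}\alpha^{-2}\},$$
*where $o(1)\to0$ as $\alpha\to0$, uniformly in the sketch and the other parameters.*

*Proof.* Write $N=N_0$. By Lemma 4, $\varepsilon N\to\infty$. Let $\gamma$ be as in Lemma 6. If $\gamma\ge1/(\varepsilon N)$, then
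$$\ln(\varepsilon/\delta)\le\varepsilon N+1+\ln(\varepsilon(N+1))+\ln(\varepsilon N)=(1+o(1))\varepsilon N,$$
and we are done.

Otherwise $\gamma=o(1)$. Take $s$ from Lemma 6, and set
$$q=\Pr[X\not\le s],\qquad\varepsilon'=\varepsilon+2/N=(1+o(1))\varepsilon,\qquad n_1=\lceil e^{\varepsilon'}(N+N^{2/3})\rceil.$$
For $n\ge n_1$, the number of elements with $X_d\le s$ is binomial with mean at least $N+N^{2/3}$. By Chebyshev's inequality, it is at least $N$ with probability $1-o(1)$. By Lemma 6, these elements then merge to $s$ with probability $1-o(1)$.

So, with probability $1-o(1)$, the sketch equals $s$ merged with the states of the other $B\sim\mathrm{Bin}(n,q)$ elements. Given $B$, the law of this merge does not depend on $n$. Lemma 7 therefore applies. Since $q/(1-q)\le e^{\varepsilon'}-1\le\varepsilon'e^{\varepsilon'}$, it gives $\alpha^2e^{2\varepsilon}\varepsilon N\ge1-o(1)$. □

When $L=\Theta(1/\alpha)$, Theorem 3 and (6) give $\varepsilon N_0\ge(1/2-o(1))x$. For bit vectors we can combine the two obstructions and recover the exact constant. The proof is in Appendix B.

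**Theorem 4.** *Assume (B) and $L=\Theta(1/\alpha)$. Every published threshold of a bit-vector sketch of length $e^{o(L)}$ satisfies $\varepsilon N_0\ge(1-o(1))x$.*

### 6.4 The FM Estimate

In a $w$-bit FM sketch, an element sets bit $i\le w-2$ with probability $2^{-i-1}$, and otherwise sets bit $w-1$. Let $z_n$ be the index of the first zero, or $w$ if there is none. Hu et al. release the sum $Z_n$ of $m$ independent copies, which gives relative error $\Theta(m^{-1/2})$.

**Theorem 5.** *Let $\varepsilon\le1$, $\delta\le\varepsilon^2$ and $w\ge\log_2N+4$, and let $L'=\min\{L,m\}$ exceed a suitable absolute constant. If $Z_n\approx_{\varepsilon,\delta}Z_{n+1}$ for $N\le n<2N$, then $\varepsilon N=\Omega(\sqrt{mL'})$.*

*Proof.* Let $N\le n\le2N$ and $j=\lceil\log_2n\rceil$. Bit $j$ is zero with probability at least $1/2$, and in that case $z_n\le j$. A new element then fills the first zero with probability at least $2^{-j-1}$. Hence $\mathbf Ez_{n+1}-\mathbf Ez_n\ge1/(16N)$.

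For every $i\ge0$, union bounds give
$$\Pr[z_n>i]\le n2^{-i},\qquad\Pr[z_n\le i]\le2^{i+2}/n.$$
The second uses $(1-2^{-l-1})^n\le2^{l+1}/n$ for each bit $l\le i$. So $z_n-\log_2n$ has uniformly exponential tails. Bernstein's inequality for such variables [16, Theorem 2.8.1] gives an absolute constant $c_1>0$ with
$$\Pr[|Z_n-\mathbf EZ_n|\ge my]\le2e^{-c_1my^2}\qquad(0\le y\le1).$$

Let $k=\lceil N\sqrt{L'/m}\rceil\le N$. The means of $Z_N$ and $Z_{N+k}$ differ by at least $\sqrt{mL'}/16$. The test that compares the output with their midpoint errs with probability at most $\beta=2e^{-c_1L'/1024}$ on either side. Since $\delta/\varepsilon\le e^{-L/2}$, (F4) gives
$$1-\beta\le e^{\varepsilon k}(\beta+e^{-L/2}).$$
So $\varepsilon k=\Omega(L')$. The claim follows from $\varepsilon k\le\varepsilon N\sqrt{L'/m}+1$. □

### 6.5 The Optimal Thresholds

**Theorem 6.** *Under (A),*
$$N_{\rm pub}=\Theta\Big(\frac{1/\alpha+\min\{L,\alpha^{-2}\}}{\varepsilon}\Big),\qquad N_{\rm hid}=\Theta\Big(\frac1{\alpha\varepsilon}\Big).$$
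*Under (B), $N_{\rm hid}\sim\sqrt2/(\alpha\varepsilon)$. If in addition $\alpha L\to0$ or $\alpha L\to\infty$, then*
$$N_{\rm pub}\sim\min\{x,\alpha^{-2}\}/\varepsilon.$$
*If instead $L=\Theta(1/\alpha)$ and $\ln\ln u=o(L)$, the same formula gives the optimum over bit-vector sketches of length $e^{o(L)}$.*

*Proof.* The upper bounds follow from Theorem 1 and Proposition 1, with $\eta\to0$ sufficiently slowly under (B). In unary, the difference sketch has length $O_\eta(\alpha^{-3}\log u)$, which is $e^{o(L)}$ in the last case.

Under (A), the lower bounds follow from Lemma 4 and Theorem 3, because $\ln(\varepsilon/\delta)\ge L/2$. Under (B), we have $\ln(\varepsilon/\delta)\sim L$. Also, $x\sim\sqrt2/\alpha$ when $\alpha L\to0$, and $x\sim L$ when $\alpha L\to\infty$. The remaining claims follow from (6), Theorem 3 and Theorem 4. □

## 7 Conclusion and Future Work

We have determined how far the threshold for free differential privacy can be lowered within the class of mergeable sketches with a secret ideal hash. For $1\ll L\le1/\alpha$, a published sketch can beat the hidden FM estimate by a factor of order $\sqrt L$. For larger $L$, publication costs order $\min\{L,\alpha^{-2}\}/\varepsilon$ elements, and hiding the sketch avoids that cost.

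These results are asymptotic. For $m=4000$, $\varepsilon=0.1$ and $\delta=2^{-40}$, Hu et al. report $N_0=4600$, while our leading term $x/\varepsilon$ at the same accuracy is about $1300$. We do not claim to attain that value at these parameters. Our register count also hides a factor $e^{O(1/\eta^2)}$, so a practical version needs further work. Two theoretical questions remain: whether Theorem 4 holds for all sketches, and whether the factor $\log u$ in Theorem 2 can be removed.

## A Proof of Theorem 2

Let $J=\lceil\log_2u\rceil$ and $\rho=\min\{\alpha,1/J\}$. For each level $j=1,\dots,J$, give each element independent variables
$$A_j^\pm\sim\mathrm{Gam}(2^{-j},\rho2^j),\qquad F_j\sim\mathrm{Gam}(2^{-j},2^j/J).$$
Use the registers of Section 4, with $m=\lceil\alpha^{-2}\rceil+2$, $\zeta=1$, and weights
$$v^+=1+\sum_j(A_j^++F_j),\qquad v^-=\sum_j(A_j^-+F_j).$$
The final sketch consists of five independent copies, and its estimate is the median of their values $\overline W^+-\overline W^-$. We analyse one copy first.

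**Accuracy.** Fix $1\le n\le u$ and $t\ge1$. The levels with $2^j\le tn$ contribute a centered term of variance at most $4t\rho^2n^2$ to $W^+-W^--n$. Its absolute value exceeds $t\alpha n$ with probability at most $4/t$.

For the other levels, use
$$\mathbf E\sqrt{\mathrm{Gam}(a,c)}=a\sqrt c\;\Gamma(a+\tfrac12)/\Gamma(a+1)\le a\sqrt{\pi c}.$$
By subadditivity, the square root of their total $A^\pm$-weight has mean $O(\sqrt{\rho n/t})$. So that weight exceeds $t\alpha n$ with probability $O(1/t)$.

Since $\mathbf EW^\pm\le3n$ and $\mathbf E(W^\pm)^2=O(nu)$, the variance formula for $\widehat W$ and (4) give $\mathbf E|\overline W^\pm-W^\pm|=O(\alpha n)$. One copy therefore errs by more than $3t\alpha n$ with probability $O(1/t)$. The median does so with probability $O(1/t^3)$, so its root-mean-square error is $O(\alpha n)$. Rescaling $\alpha$ by a constant gives the required accuracy.

**Privacy.** Let $\ell=\ln(7/\delta)$ and $K=1/\rho+J\ell$. Let $n\ge C'K/\varepsilon$ for a large constant $C'$, and set $\lambda=30K/n$. Call level $j$ *coarse* if $2^j>1/(2\lambda)$, and *fine* otherwise.

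Let $U$ be the pair of totals of $n$ elements. Add the coarse weights of one new element to obtain $U'$. Then add the rest of its weights, a vector $s$ independent of $U'$, to obtain $U''=U'+s$.

The first step changes at most $3J$ Gamma totals, whose shapes sum to at most $360K$. Lemma 2 with $\eta=1/2$ gives $U\approx_{O(K/n),\,e^{-\ell}}U'$.

For the second step, choose levels $j_1,j_2$ with $n/2<2^{j_1}\le n$ and $n/(2\ell)<2^{j_2}\le n/\ell$. They supply an independent summand $V$ of $U'$ as in Lemma 3, with
$$b_+=b_-\ge\rho n/2,\qquad r=n2^{-j_2}\in[\ell,2\ell),\qquad rc=n/J.$$
Take $f=n/(2e^2J)$. Then $\beta\le e^{-\ell}$ and $1/b_\pm+r/f\le\lambda$. By Lemma 3 and the symmetry of $V$,
$$U'\approx_{\lambda\|s\|_\infty,\,e^{-\ell}}U'+s\qquad\text{for every fixed }s\in[0,f]^2.$$

Let $S=1+\sum_{j\text{ fine}}(A_j^++A_j^-+F_j)$ for the new element, so that $\|s\|_\infty\le S$ and $\mathbf ES\le4$. Each Gamma variable in this sum has scale at most $1/(2\lambda)$, so $\mathbf Ee^{\lambda S}\le e^{8\lambda}$. Since $\lambda f\ge2\ell$, it follows that $\Pr[S>f]\le e^{-\ell}$. Jensen's inequality also gives $\mathbf Ee^{-\lambda S}\ge e^{-4\lambda}$. Averaging over $s$, we obtain
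$$e^{-4\lambda}\Pr[U'\in E]-2e^{-\ell}\le\Pr[U''\in E]\le e^{8\lambda}\Pr[U'\in E]+2e^{-\ell}.$$

For large $C'$, (F2) now gives $U\approx_{\varepsilon,\delta}U''$, and (F1) transfers this to the registers. Apply this with $(\varepsilon/5,\delta/5)$ and use basic composition over the five copies. Since $K=O(1/\alpha+L\log u)$, the theorem follows. □

## B Proof of Theorem 4

We find a block of bits that is entirely zero with probability somewhat above $\delta$. Observing this event uses about $L/N_0$ of the privacy budget in one direction. The rest of the sketch must be private with what remains, and it carries almost all the information about the cardinality.

Write $N=N_0$. We may assume $\varepsilon N\le x$. By passing to a subsequence, we may also assume that $\alpha\varepsilon N\to y$ and $\alpha L\to l>0$. Theorem 3 gives $y\ge l$. Note that $L/N=O(\varepsilon)\to0$. Fix $\eta\in(0,1/4)$.

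**Choosing the block.** Call a bit *heavy* if one element sets it with probability more than $\eta L/N$, and *light* otherwise. For $n\ge N$, all heavy bits equal 1 except with probability $e^{o(L)-\eta L}=o(1)$. Overwrite them with 1. The resulting laws $\bar P_n$ are private by (F1), and are within statistical distance $o(1)$ of $P_n$.

An element sets some light bit with probability more than $L/N$. Otherwise Lemma 7, with $n_1=N$, would give $\alpha^2L\ge1-o(1)$, which is false. Add light bits to a block one at a time, and let $q$ be the probability that an element sets some bit of the block. Each addition raises $q$ by at most $\eta L/N$. So we can stop with
$$(1-3\eta)L/N\le q\le(1-2\eta)L/N.$$

**Conditioning on an empty block.** Let $Q_n$ be $\bar P_n$ conditioned on the block being zero. This event has probability $(1-q)^n$. Privacy gives, for $N\le n\le(1+o(1))N$ and every event $E$,
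$$Q_n(E)\le e^\varepsilon(1-q)Q_{n+1}(E)+\delta(1-q)^{-n}\le e^{\varepsilon-q}Q_{n+1}(E)+e^{-\eta L}.$$
Under (B), $e^{-\eta L}=o(\varepsilon)$. Iterating $k=\lfloor t/\varepsilon\rfloor$ times, for fixed $t>0$, yields
$$Q_n(E)\le e^{\theta t}Q_{n+k}(E)+o(1),\qquad\theta=1-(1-3\eta)\,l/y\in(0,1].\tag{9}$$

**Removing the conditioning.** Let $n_1=N+\lceil2L\rceil=(1+o(1))N$, and let $I$ be as in Lemma 5. We can sample $\bar P_n$ by drawing $B\sim\mathrm{Bin}(n,q)$, and merging a sample of $Q_{n-B}$ with $B$ independent states conditioned to set a bit of the block.

For $n\in I$, replace $B$ by $B_0\sim\mathrm{Bin}(n_1,q)$. By (8), this changes the law by a statistical distance of at most
$$|I|\sqrt{\frac{q}{n_1(1-q)}}=O\Big(\frac{\alpha^{-1/4}\sqrt L}{\varepsilon N}\Big)=O(\alpha^{1/4}).$$
The law of $B_0$ does not depend on $n$. By Chebyshev's inequality, $B_0\le2L$ with probability $1-o(1)$, and then $n-B_0\ge N$. Applying (9) and (F1) for each such value of $B_0$ shows that $P_n$ satisfies (5).

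Lemma 5 now gives $y^2\ge1+\theta^{-2}$, that is,
$$\frac1{y^2}+\frac1{(y-(1-3\eta)l)^2}\le1.$$
Letting $\eta\to0$, we obtain $y>l$ and $y^{-2}+(y-l)^{-2}\le1$. Comparison with (1) gives $y\ge\lim\alpha x$. □
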